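\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{props}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^{1}_{2}}

\begin{document}

\begin{frontmatter}

\title{Dynamic Programming Principle for L\'evy-Driven Control Problems without Lipschitz Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
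We prove the dynamic programming principle in the strong formulation for equations driven by an arbitrary L\'evy noise, with Borel rewards and controls whose expected losses are finite. If one optimizes over all strong solutions, the coefficients need only be Borel. If one admits only controls whose solution is pathwise unique up to every stopping time, it suffices that the drift, diffusion and small-jump coefficients be continuous in the state and bounded on bounded sets of states. In both cases, if the rewards are bounded above and some control is admissible, a single control is $\epsilon$-optimal after every stopping time. For merely Borel drifts, the principle for the second class of controls is independent of ZFC.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The dynamic programming principle (DPP) splits a control problem on $[s,T]$ at a stopping time $\tau$. If $V$ is the value function and $f$ the running reward, it reads
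\begin{equation}\label{eq:dpp}
V(s,x)=\sup_{(u,X)}\E\Big(\int_s^\tau f(r,X_r,u_r)\,dr+V(\tau,X_\tau)\Big),
\end{equation}
where $u$ is a control and $X$ is a corresponding state process started at $X_s=x$. We study the strong formulation, in which both are adapted to a given noise, for the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\begin{split}
dX_t={}&b(t,X_{t-},u_t)\,dt+\sigma(t,X_{t-},u_t)\,dW_t\\
&+\int_{|\eta|<1}\gamma(t,X_{t-},u_t,\eta)\tilde N(dt,d\eta)\\
&+\int_{|\eta|\ge1}\gamma(t,X_{t-},u_t,\eta)N(dt,d\eta).
\end{split}
\end{equation}

One family of proofs rests on continuous dependence of the solution on its data; see \cite{Kry80,BT11}. By truncating the large jumps, Goldys and Wu \cite{GW16} obtained \eqref{eq:dpp} with no moment condition on the noise. They assume Lipschitz coefficients, a compact action set and bounded continuous rewards. Bondi and Priola \cite{BP23} allow a closed convex action set, a large-jump coefficient that is only continuous, and stopping times that depend on the control. Their other coefficients are Lipschitz, and their rewards are bounded and continuous. Li, Wang and Xi \cite{LWX26} treat Hawkes noise under hypotheses of a similar kind.

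A second family of proofs identifies controls with probability laws and uses measurable selection. It handles measurable data in the weak formulation \cite{ET13,FZ18}. It has also been applied to strong formulations with Brownian noise and Lipschitz coefficients \cite{ET13,DPT22}.

Without a Lipschitz condition, uniqueness for \eqref{eq:sde} depends on the control. Consider
\[
dX_t=\big(|X_t-u_t|^{1/2}\wedge1\big)\,dt+dW_t,\qquad X_0=0.
\]
For $u=0$ pathwise uniqueness holds \cite{Zvo74}. For $u=W$ the process $X-W$ solves Peano's equation, which has a continuum of solutions. There are thus two strong formulations. One may optimize over all strong solutions, or one may make uniqueness part of admissibility, as is customary in textbooks \cite{OS07,YZ99}. The second choice is harder to handle. Uniqueness has to survive conditioning and concatenation. Moreover, it is a statement about all possible solutions, so the set of admissible controls is a priori only coanalytic, and the usual selection theorem does not apply.

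We prove the DPP for both formulations, with Borel action sets and unbounded Borel rewards, over controls with finite expected losses. For the first formulation the coefficients are arbitrary Borel functions (Theorem \ref{thm:all}). For the second, in which uniqueness means pathwise uniqueness up to every stopping time, the drift, diffusion and small-jump coefficients are continuous and locally bounded in the state (Theorem \ref{thm:wp}). No modulus of continuity or growth bound is needed, and the large-jump coefficient is any Borel function. Each theorem contains the principles of \cite{GW16} and \cite{BP23}. For rewards bounded above we also strengthen the conclusion: if any control is admissible, one control is $\epsilon$-optimal after every stopping time. Finally, continuity cannot be dropped from the second result, since for Borel drifts its DPP is undecidable in ZFC (Theorem \ref{thm:sharp}).

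Our treatment of solutions as laws adapts the known method of \cite{SV79,ET13,CTT16,DPT22}. The main new steps are Propositions \ref{prop:stable} and \ref{prop:borel}, which show that uniqueness is stable and, under continuity, is a Borel property of the control. For scalar ordinary differential equations the descriptive complexity of uniqueness was studied by Andretta and Marcone \cite{AM97}. Strategies that remain $\epsilon$-optimal at all times, and the idea of restarting to obtain them, come from discrete-time gambling theory \cite{DS77}. In that theory Maitra, Purves and Sudderth \cite{MPS90} met the set-theoretic hypothesis of Theorem \ref{thm:sharp}, there because of unbounded utilities.

Section 2 contains the definitions and the three theorems. Section 3 establishes the measurability and stability properties of the two classes of controls. The theorems are proved in Section 4.

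\section{Problem Formulation}

Fix $T>0$. Let $(\Omega,\cF,\PP)$ be the complete Wiener--Poisson space. It carries an $m$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times\R^q_0$, where $\R^q_0=\R^q\setminus\{0\}$. The intensity of $N$ is $dt\,\nu(d\eta)$ with $\int(|\eta|^2\wedge1)\nu(d\eta)<\infty$, and $\tilde N$ is the compensated measure. Then $N$ is the jump measure of
\[
L_t=\int_0^t\!\int_{|\eta|<1}\eta\,\tilde N(dr,d\eta)+\int_0^t\!\int_{|\eta|\ge1}\eta\,N(dr,d\eta).
\]
Put $Z=(W,L)$ and $Z^s_t=Z_{t\vee s}-Z_s$. Let $(\cF^s_t)$ be the usual augmentation of the filtration of $Z^s$, and let $\cT_{[s,T]}$ be the set of its stopping times with values in $[s,T]$.

The action set $A$ is a nonempty Borel subset of a Polish space. Throughout, the functions
\begin{gather*}
(b,\sigma,f):[0,T]\times\R^d\times A\to\R^d\times\R^{d\times m}\times[-\infty,\infty],\\
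\gamma:[0,T]\times\R^d\times A\times\R^q_0\to\R^d,\qquad h:\R^d\to[-\infty,\infty]
\end{gather*}
are Borel. We set
\[
K=|b|+|\sigma|^2+\int_{|\eta|<1}\big(|\gamma|^2\wedge|\gamma|\big)\,\nu(d\eta),
\]
a Borel function of $(t,x,a)$ with values in $[0,\infty]$.

A \emph{basis} is a probability space with a filtration $(\cG_t)$ satisfying the usual conditions and an adapted copy of $Z^s$ whose increments after $t$ are independent of $\cG_t$, for each $t$. A \emph{solution} from $(s,x)$ on a basis is a pair $(u,X)$ such that $u$ is predictable and $A$-valued, $X$ is adapted and c\`adl\`ag, $X=x$ on $[0,s]$,
\[
\int_s^TK(r,X_r,u_r)\,dr<\infty\quad\text{a.s.},
\]
and \eqref{eq:sde} holds on $[s,T]$. The displayed condition only ensures that the integrals in \eqref{eq:sde} exist. Controls that agree $dt\otimes\PP$-a.e.\ are identified.

A solution is \emph{strong} if its basis is $(\Omega,\cF,(\cF^s_t),\PP)$. Strong solutions and elements of $\cT_{[s,T]}$ are a.s.\ Borel functions of $Z^s$. Through these functions we regard them as solutions and stopping times on any other basis.

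The reward and the loss after time $t$ are
\[
R_t=\int_t^Tf(r,X_r,u_r)\,dr+h(X_T),\quad
\Lambda_t=\int_t^Tf^-(r,X_r,u_r)\,dr+h^-(X_T).
\]
Let $\cA(s,x)$ be the set of strong solutions from $(s,x)$ with $\E\Lambda_s<\infty$. We call them \emph{admissible pairs}.

A \emph{local solution} for the control $u$ of a strong solution is a pair $(Y,\zeta)$, on any basis, with the following properties: $\zeta$ is a stopping time in $[s,T]$, and $Y$ solves \eqref{eq:sde} from $(s,x)$ with control $u$ and with all coefficients multiplied by $1_{\{t\le\zeta\}}$. The strong solution $(u,X)$ is \emph{well posed} if every local solution satisfies $Y=X$ on $[s,\zeta]$ a.s. In that case $u$ determines $X$. Let $\cA^\circ(s,x)$ be the set of well-posed admissible pairs. With $\sup\emptyset=-\infty$, the two value functions are
\[
V(s,x)=\sup_{\cA(s,x)}\E R_s,\qquad V^\circ(s,x)=\sup_{\cA^\circ(s,x)}\E R_s.
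\]
A function $v$ is upper semianalytic if $\{v>c\}$ is analytic for every real $c$. Such a function is universally measurable.

\begin{theorem}[DPP over all strong solutions]\label{thm:all}
For arbitrary Borel data, $V$ is upper semianalytic, and the following hold for every $(s,x)$.
\begin{enumerate}
\item[(i)] For all $(u,X)\in\cA(s,x)$ and $\rho\le\tau$ in $\cT_{[s,T]}$, almost surely
\begin{equation}\label{eq:cond}
\E(R_\rho|\cF^s_\rho)\le\E\Big(\int_\rho^\tau f(r,X_r,u_r)\,dr+V(\tau,X_\tau)\Big|\cF^s_\rho\Big)\le V(\rho,X_\rho).
\end{equation}
Consequently \eqref{eq:dpp} holds, with the supremum over $\cA(s,x)$, for every $\tau\in\cT_{[s,T]}$. The stopping time may depend on $(u,X)$.
\item[(ii)] Suppose that $f,h$ are bounded above and $\cA(s,x)\ne\emptyset$. For each $\epsilon>0$ there is $(u,X)\in\cA(s,x)$ such that, for every $\rho\in\cT_{[s,T]}$,
\[
\E(R_\rho|\cF^s_\rho)\ge V(\rho,X_\rho)-\epsilon\quad\text{a.s.}
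\]
\end{enumerate}
\end{theorem}

For well-posed pairs we use the following condition, in which $\nu_1$ is the restriction of $\nu$ to $\{|\eta|<1\}$. It says nothing about $\gamma$ for $|\eta|\ge1$.

\medskip
\noindent\textbf{Assumption 1.} The map $(t,x,a)\mapsto\big(b(t,x,a),\sigma(t,x,a),\gamma(t,x,a,\cdot)\big)$ takes values in $\R^d\times\R^{d\times m}\times L^2(\nu_1;\R^d)$. It is continuous in $x$ for each $(t,a)$, and bounded on $[0,T]\times\{|x|\le n\}\times A$ for each $n$.

\begin{theorem}[DPP over well-posed controls]\label{thm:wp}
Under Assumption 1, all assertions of Theorem \ref{thm:all} hold with $\cA^\circ$ and $V^\circ$ in place of $\cA$ and $V$.
\end{theorem}

The last theorem describes what happens without Assumption 1. A set is $\Sig$ if it is a projection of a coanalytic set. Call a problem \emph{elementary} if $T=d=3$, $m=1$, $A=[0,4]$, $\gamma=0$, $f=0$, $h$ is bounded and Lipschitz, $\sigma$ is a bounded function of time alone, and $b$ is bounded and Borel.

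\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] If every $\Sig$ subset of $\R$ is Lebesgue measurable, then for all Borel data $V^\circ$ is universally measurable and Theorem \ref{thm:all}(i) holds for $\cA^\circ$ and $V^\circ$.
\item[(b)] For every $\Sig$ set $S\subset\R$ there is an elementary problem with $V^\circ(1,(w,0,0))=1_S(w)$ for all $w$. Hence the converse of (a) holds.
\item[(c)] If some $S\subset\R$ is not Lebesgue measurable and both $S$ and $\R\setminus S$ are $\Sig$, then there is an elementary problem with
\[
V^\circ(0,0)<1=\sup_{\cA^\circ(0,0)}\E V^\circ(1,X_1).
\]
\end{enumerate}
\end{theorem}

The hypothesis of (a) follows from Martin's axiom together with the negation of the continuum hypothesis \cite{MS70}. The hypothesis of (c) holds in G\"odel's constructible universe \cite[Chapter 25]{Jec03}. So, if ZFC is consistent, it neither proves nor refutes the DPP over well-posed controls for all Borel data.

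\begin{remark}
Under the hypotheses of \cite{GW16} or \cite{BP23}, every control has a well-posed solution and the rewards are bounded. Thus $\cA=\cA^\circ$ is the set of all controls. Two further features of \cite{BP23} are also covered. First, their $\sigma$-finite mark space embeds in $\R^1_0$: send the large marks into $\{|\eta|\ge1\}$, and pieces of finite measure of the small marks into disjoint intervals approaching $0$ fast enough. Second, their controls may use the noise before time $s$. To allow this, start at time $0$ and set $b,\sigma,\gamma,f$ to zero before $s$. By \eqref{eq:dpp} with $\tau=s$, the value is still $V(s,x)$.
\end{remark}

\section{Auxiliary Results}

Spaces of probability measures carry the weak topology. The integral of a bounded or nonnegative Borel function is jointly Borel in the measure and in any parameter of the function. We use three theorems on a subset $B$ of a product of two Polish spaces and its projection on the first factor \cite[18.1, 18.18, 36.14]{Kec95}.
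\begin{itemize}
\item \emph{Jankov--von Neumann.} If $B$ is analytic, it contains the graph of a universally measurable map defined on its projection.
\item \emph{Arsenin--Kunugui.} If $B$ is Borel with $\sigma$-compact sections, its projection is Borel.
\item \emph{Kond\^o.} If $B$ is coanalytic, it contains a coanalytic graph with the same projection.
\end{itemize}
Our filtrations are complete. Hence a universally measurable function of a $\cG_\tau$-measurable random element is $\cG_\tau$-measurable.

\subsection{Solutions as laws}

No hypothesis involves the topology of $A$. By a Borel isomorphism we may assume $A\subset[0,1]^\ell$ for some $\ell$. With $\DD$ denoting Skorokhod space, let
\[
\Pi=\DD([0,T];\R^{m+q})\times C([0,T];\R^\ell)\times\DD([0,T];\R^d),
\]
with coordinates $\xi=(Z,U,X)$. On $\Pi$ define $u_t=\lim_nn(U_t-U_{(t-1/n)^+})$ if the limit exists and lies in $A$, and let $u_t$ be a fixed action otherwise. This process is predictable. We identify a solution from $(s,x)$ with the $\Pi$-valued variable
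\[
\Xi=\Big(Z^s,\ \int_s^{\cdot\vee s}u_r\,dr,\ X\Big).
\]
It takes values in the set $\Pi_{s,x}$ of paths that equal $(0,0,x)$ on $[0,s]$ and satisfy $U=\int_s^{\cdot\vee s}u_r\,dr$ and $\int_s^TK(r,X_r,u_r)\,dr<\infty$. These conditions are jointly Borel in $(s,x,\xi)$.

For $\theta=(\theta_1,\theta_2,\theta_3)\in\R^m\times\R^q\times\R^d$ define a function of $(t,x,a)$ by
\begin{align*}
\psi_\theta={}&i\theta_3\cdot b-\tfrac12|\theta_1+\sigma^{\top}\theta_3|^2\\
&+\int\Big(e^{i(\theta_2\cdot\eta+\theta_3\cdot\gamma)}-1-i(\theta_2\cdot\eta+\theta_3\cdot\gamma)1_{\{|\eta|<1\}}\Big)\nu(d\eta)
\end{align*}
where $K<\infty$, and by $\psi_\theta=0$ elsewhere. It is continuous in $\theta$. Since $|e^{iy}-1-iy|\le2(y^2\wedge|y|)$, we have $|\psi_\theta|\le C_\theta(1+K)$ with $C_\theta$ locally bounded. For $t\ge s$ put
\begin{gather*}
\chi_t=e^{i\theta\cdot(Z_t,X_t)},\qquad w^s_t=\exp\Big(-\int_s^tK(r,X_r,u_r)\,dr\Big),\\
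M^{s,\theta}_t=w^s_t\chi_t-\int_s^tw^s_r\chi_r\,(\psi_\theta-K)(r,X_r,u_r)\,dr.
\end{gather*}
Set $M^{s,\theta}_t=M^{s,\theta}_s$ for $t<s$, and $M^{s,\theta}=0$ on paths with $w^s_T=0$. Because $\int_s^Tw^s_rK\,dr\le1$, the process $M^{s,\theta}$ is bounded by a constant, locally uniformly in $\theta$. This is why no moments are needed.

Let $\cW(s,x)$ be the set of laws $Q$ with $Q(\Pi_{s,x})=1$ and
\begin{equation}\label{eq:test}
\E^Q\big(\Phi\,(M^{s,\theta}_t-M^{s,\theta}_r)\big)=0
\end{equation}
for the following countably many tests. The vector $\theta$ is rational, and $r<t$ belong to $(\mathbb Q\cap[0,T])\cup\{T\}$. The function $\Phi$ runs through a countable multiplicative class that contains $1$ and generates $\sigma(\xi_{r'}:r'\le r)$. We take each $\Phi$ to be a bounded continuous function of finitely many values of the path. The graph $\{(s,x,Q):Q\in\cW(s,x)\}$ is then Borel.

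\begin{lemma}\label{lem:mp}
If $\Xi$ is a solution from $(s,x)$, then each $M^{s,\theta}(\Xi)$ is a martingale on its basis, and the law of $\Xi$ lies in $\cW(s,x)$. Conversely, a process with law in $\cW(s,x)$ is a solution with respect to the usual augmentation of its own filtration.
\end{lemma}

\begin{proof}
By integration by parts, $dM^{s,\theta}=w^s\,(d\chi-\chi\psi_\theta\,dt)$. As $M^{s,\theta}$ is bounded and $w^s>0$, it is a martingale if and only if $\chi-\int\chi\psi_\theta\,dr$ is a local martingale. The first assertion now follows from It\^o's formula.

Conversely, \eqref{eq:test} extends by right-continuity and dominated convergence to the martingale property for all $\theta$ in the augmented filtration. By the characterization of semimartingale characteristics through exponentials \cite[II.2.42]{JS03}, $(W,L,X)$ is a semimartingale whose characteristics on $[s,T]$ are those with exponent $\psi_\theta(t,X_{t-},u_t)\,dt$. The characteristics of $(W,L)$ are deterministic, so we have a basis \cite[II.4.15]{JS03}.

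Let $X'$ be $x$ plus the integral of the right-hand side of \eqref{eq:sde}, evaluated along $(u,X)$. Then $(W,L,X')$ has the same characteristics as $(W,L,X)$. The compensator of the jump measure of $(W,L,X)$ is carried by the predictable set
\[
\{(t,(0,\eta,\gamma(t,X_{t-},u_t,\eta))):\eta\ne0\}.
\]
Hence so is the jump measure itself, and $X$ and $X'$ have the same jumps. The second characteristic gives $\langle X^c-\int\sigma\,dW\rangle=0$, so their continuous martingale parts agree as well. The canonical representation \cite[II.2.34]{JS03} yields $X=X'$.
\end{proof}

The conditional law of $\xi$ given $Z=z$ under $Q$ has a version that is jointly Borel in $(Q,z)$ \cite[Proposition 7.27]{BS78}. Let $\Gamma(Q,z)$ be its atom if it is a Dirac mass, and a fixed path otherwise. The map $\Gamma$ is Borel, and $\xi$ is $Q$-a.s.\ a Borel function of $Z$ exactly when $\xi=\Gamma(Q,Z)$ $Q$-a.s. Define
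\[
\cS(s,x)=\big\{Q\in\cW(s,x):\ Q(\xi=\Gamma(Q,Z))=1,\ \E^Q\Lambda_s<\infty\big\}.
\]
Its graph $\cS$ is Borel, and $J(s,Q)=\E^QR_s\in(-\infty,\infty]$ is a Borel function on $\cS$.

\begin{lemma}\label{lem:strong}
The map $Q\mapsto\Gamma(Q,Z^s)$ is a bijection from $\cS(s,x)$ onto $\cA(s,x)$. Its inverse assigns to a pair its law.
\end{lemma}

\begin{proof}
An admissible pair is a function of $Z^s$. So its law $Q$ lies in $\cS(s,x)$, and the pair equals $\Gamma(Q,Z^s)$.

Conversely, let $Q\in\cS(s,x)$. Then $\Xi=\Gamma(Q,Z^s)$ has law $Q$ and first component $Z^s$. By Lemma \ref{lem:mp}, $Z^t$ is independent of $\Xi_{\cdot\wedge t}$ for $t\ge s$. Hence, for bounded Borel $\varphi$,
\[
\varphi(\Xi_{\cdot\wedge t})=\E\big(\varphi(\Xi_{\cdot\wedge t})\,\big|\,Z^s_{\cdot\wedge t},Z^t\big)=\E\big(\varphi(\Xi_{\cdot\wedge t})\,\big|\,Z^s_{\cdot\wedge t}\big).
\]
Thus the augmented filtration of $\Xi$ is $(\cF^s_t)$, and $\Xi$ is a strong solution by Lemma \ref{lem:mp}.
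\end{proof}

\subsection{Conditioning and concatenation}

The future of a path after time $t$, and the concatenation of two paths at $t$, are
\[
\xi^t=(Z_{\cdot\vee t}-Z_t,\ U_{\cdot\vee t}-U_t,\ X_{\cdot\vee t}),\qquad
\xi\otimes_t\xi'=\xi_{\cdot\wedge t}+\xi'_{\cdot\vee t}-\xi'_t.
\]

\begin{lemma}\label{lem:weak}
Let $\Xi$ be a solution from $(s,x)$ on any basis, and let $\tau$ be a stopping time of that basis with values in $[s,T]$.
\begin{enumerate}
\item[(1)] The conditional law of $\Xi^\tau$ given $\cG_\tau$ belongs to $\cW(\tau,X_\tau)$ a.s.
\item[(2)] If $\lambda$ is a $\cG_\tau$-measurable random law with $\lambda\in\cW(\tau,X_\tau)$ a.s., then the law of $\Xi(\omega)\otimes_{\tau(\omega)}\xi'$ under $\PP(d\omega)\lambda_\omega(d\xi')$ belongs to $\cW(s,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pathwise conditions defining $\Pi_{\tau,X_\tau}$ and $\Pi_{s,x}$ are immediate, so we check \eqref{eq:test}. We omit $\theta$ from the notation. On $\Pi_{s,x}$,
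\begin{equation}\label{eq:split}
(M^s_{t\vee\tau}-M^s_{r\vee\tau})(\xi)=c_\tau\,(M^\tau_t-M^\tau_r)(\xi^\tau),\qquad c_\tau=w^s_\tau e^{i(\theta_1,\theta_2)\cdot Z_\tau}\ne0.
\end{equation}
For a test function $\Phi$ at time $r$, the variable $\Phi(\Xi^\tau)$ is $\cG_{r\vee\tau}$-measurable. Optional sampling and \eqref{eq:split} give
\[
\E\big(\Phi(\Xi^\tau)(M^\tau_t-M^\tau_r)(\Xi^\tau)\,\big|\,\cG_\tau\big)=0.
\]
There are countably many tests, so (1) follows.

For (2), evaluate
\[
\Phi\,(M^s_t-M^s_r)=\Phi\,(M^s_{t\wedge\tau}-M^s_{r\wedge\tau})+\Phi\,(M^s_{t\vee\tau}-M^s_{r\vee\tau})
\]
at the concatenated path. The first term vanishes unless $\tau>r$, and then it equals its value at $\Xi$. Its mean is zero by optional sampling. For fixed $\omega$, the factor $\Phi$ depends only on $\xi'_{\cdot\wedge r}$. Hence the second term has zero mean under $\lambda_\omega$, by \eqref{eq:split}.
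\end{proof}

\begin{lemma}\label{lem:paste}
Let $\Xi\in\cA(s,x)$ and $\tau\in\cT_{[s,T]}$.
\begin{enumerate}
\item[(1)] The conditional law $\kappa$ of $\Xi^\tau$ given $\cF^s_\tau$ satisfies $\kappa\in\cS(\tau,X_\tau)$ and $\E(R_\tau|\cF^s_\tau)=J(\tau,\kappa)$ a.s.
\item[(2)] Let $\lambda$ be $\cF^s_\tau$-measurable, with $\lambda\in\cS(\tau,X_\tau)$ a.s.\ and $\E(\E^\lambda\Lambda_\tau)<\infty$. Then
\[
\Xi'=\Xi\otimes_\tau\Gamma(\lambda,Z^\tau)
\]
belongs to $\cA(s,x)$ and equals $\Xi$ on $[0,\tau]$. On every basis, the conditional law of $(\Xi')^\tau$ given $\cG_\tau$ is $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Z^s=Z^s_{\cdot\wedge\tau}+Z^\tau$. So $\Xi^\tau$ is a Borel function of its own first component $Z^\tau$ and of the $\cF^s_\tau$-measurable pair $(\tau,Z^s_{\cdot\wedge\tau})$. Under $\kappa$, the path is therefore a function of its first component. Also $\E(\E^\kappa\Lambda_\tau)\le\E\Lambda_s<\infty$. With Lemma \ref{lem:weak}(1), this proves (1).

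For (2), the strong Markov property shows that the conditional law of $Z^\tau$ given $\cG_\tau$ is the $Z$-marginal of $\lambda$. Hence $\Gamma(\lambda,Z^\tau)$ has conditional law $\lambda$ and first component $Z^\tau$. By Lemma \ref{lem:weak}(2), the law of $\Xi'$ lies in $\cW(s,x)$. Moreover, $\Xi'$ is a function of its first component $Z^s$, and its expected loss is finite. Lemma \ref{lem:strong} completes the proof.
\end{proof}

\subsection{Well-posed controls}

Let $\cS^\circ\subset\cS$ be the graph formed by the laws of well-posed admissible pairs. To describe it we introduce a \emph{doubled system} of the form \eqref{eq:sde}, with state $(x,y)\in\R^{2d}$ and action $(a,e)\in A\times\{0,1\}$. The $x$-component has the original coefficients. The $y$-component has drift $e\,b(t,y,a)$, diffusion coefficient $e\,\sigma(t,y,a)$ and jump coefficient
\[
e\,\gamma(t,y,a,\eta)1_{\{|\eta|<1\}}+e\,\gamma(t,x,a,\eta)1_{\{|\eta|\ge1\}}.
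\]
Thus $y$ copies the large jumps of $x$. This device removes the need for any regularity of the large-jump coefficient.

Lemmas \ref{lem:mp} and \ref{lem:weak} apply to the doubled system, whose objects we mark with a hat. We write its paths as $(\xi,H,Y)$, where $H$ is the integral of $e$. Its path space is given the product topology of $\Pi\times C([0,T];\R)\times\DD([0,T];\R^d)$, which does not change the Borel sets.

A \emph{shadow} of $(u,X)\in\cA(s,x)$ is a pair $(Y,\zeta)$, on any basis, such that $\zeta$ is a stopping time in $[s,T]$ and $(X,Y)$ solves the doubled system from $(s,(x,x))$ with control $(u,1_{(s,\zeta]})$. For $Q\in\cS(s,x)$, let $\cC(s,x,Q)$ be the set of $\hat Q\in\hat{\cW}(s,(x,x))$ under which $\xi$ has law $Q$ and, almost surely,
\[
H_t=(t\wedge\zeta-s)^+\ \text{ for all }t,\qquad\text{where }\zeta=s+H_T.
\]
The graph of $\cC$ is Borel. Since $\{\zeta<t\}=\{H_t<t-s\}$, the time $\zeta$ is a stopping time of the augmented canonical filtration. By Lemma \ref{lem:mp}, $\cC(s,x,Q)$ therefore consists exactly of the laws of shadows of the pair with law $Q$. Finally, put
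\[
D=\int_0^T\big(|X_t-Y_t|\wedge1\big)\,dH_t.
\]

\begin{lemma}\label{lem:shadow}
A law $Q\in\cS(s,x)$ belongs to $\cS^\circ(s,x)$ if and only if $\E^{\hat Q}D=0$ for every $\hat Q\in\cC(s,x,Q)$. In that case every shadow equals $X$ on $[s,\zeta]$. In particular, $\cS^\circ$ is coanalytic.
\end{lemma}

\begin{proof}
If a shadow has $D=0$ a.s., then $Y=X$ on $[s,\zeta)$ by right-continuity. The left limits then agree on $(s,\zeta]$, and the equations give $Y=X$ on $[s,\zeta]$. It remains to show that all shadows agree with $X$ if and only if all local solutions do.

Suppose that all pairs of one of these two kinds agree with $X$, and let $(Y,\zeta)$ be of the other kind. Put $T_0=s$. Let $T_k$ be the time of the $k$th jump of $L$ after $s$ with $|\Delta L|\ge1$, or $\infty$ if there is none. Assume inductively that $Y=X$ on $[s,\zeta\wedge T_k]$.

Stop $Y$ at $\zeta'=\zeta\wedge T_{k+1}$. On $\{T_{k+1}\le\zeta\}$, replace its jump at $T_{k+1}$ by the jump prescribed for the first kind. At earlier large jumps the two prescriptions coincide, so the modified process is of the first kind. It therefore equals $X$ on $[s,\zeta']$. Hence $Y_-=X_-$ on $(s,\zeta']$, the replacement changed nothing, and $Y=X$ on $[s,\zeta']$. Since there are finitely many large jumps, the induction proves the equivalence.

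Consequently $\cS\setminus\cS^\circ$ is the projection of the Borel set
\begin{equation}\label{eq:bad}
\big\{(s,x,Q,\hat Q):\ Q\in\cS(s,x),\ \hat Q\in\cC(s,x,Q),\ \E^{\hat Q}D>0\big\},
\end{equation}
and so it is analytic.
\end{proof}

The next result holds for all Borel coefficients.

\begin{props}\label{prop:stable}
In Lemma \ref{lem:paste}, suppose that $\Xi$ is well posed. Then $\kappa\in\cS^\circ(\tau,X_\tau)$ a.s. If also $\lambda\in\cS^\circ(\tau,X_\tau)$ a.s., then $\Xi'$ is well posed.
\end{props}

\begin{proof}
Apply the Jankov--von Neumann theorem to \eqref{eq:bad} and evaluate the selector at $(\tau,X_\tau,\kappa)$. On the event $B=\{\kappa\notin\cS^\circ(\tau,X_\tau)\}$ this gives an $\cF^s_\tau$-measurable $\hat\lambda\in\cC(\tau,X_\tau,\kappa)$ with $\E^{\hat\lambda}D>0$. Off $B$, let $\hat\lambda\in\cC(\tau,X_\tau,\kappa)$ be the law of the shadow that is stopped at once.

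Concatenate the shadow $(Y,\zeta)=(X,T)$ with $\hat\lambda$ at time $\tau$. By Lemma \ref{lem:weak}(2), the resulting law $\hat Q$ lies in $\hat{\cW}(s,(x,x))$. Its $\xi$-marginal is the law $Q$ of $\Xi$, because the $\xi$-marginal of $\hat\lambda$ is $\kappa$. Its component $H$ has the required form. So $\hat Q\in\cC(s,x,Q)$, and
\[
0=\E^{\hat Q}D=\E(\E^{\hat\lambda}D).
\]
This forces $\PP(B)=0$.

Now let $(Y,\zeta)$ be a shadow of $\Xi'$ on some basis. Since $\Xi'=\Xi$ on $[0,\tau]$, the pair $(Y_{\cdot\wedge\tau},\zeta\wedge\tau)$ is a shadow of $\Xi$. Hence $Y=X=X'$ on $[s,\zeta\wedge\tau]$. Let $\hat\kappa$ be the conditional law, given $\cG_\tau$, of the future of $(\Xi',H,Y)$ after $\tau$. Its $\xi$-marginal is $\lambda$, by Lemma \ref{lem:paste}(2). On the event $\{\zeta>\tau\}\in\cG_\tau$ we have $Y_\tau=X_\tau$, so Lemma \ref{lem:weak}(1) gives $\hat\kappa\in\cC(\tau,X_\tau,\lambda)$. Therefore $\E^{\hat\kappa}D=0$ on this event. Combining the two time intervals gives $D=0$ a.s., and Lemma \ref{lem:shadow} applies.
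\end{proof}

For the final auxiliary result we need a fact on stable convergence \cite[Section 2]{JM81}. Suppose that $\hat Q_k\to\hat Q$ weakly on a product of two Polish spaces, and that all first marginals are equal. Then
\begin{equation}\label{eq:stable}
\int\varphi\,d\hat Q_k\longrightarrow\int\varphi\,d\hat Q
\end{equation}
for every bounded Borel $\varphi$ that is continuous in its second variable at $\hat Q$-almost every point.

\begin{props}\label{prop:borel}
Under Assumption 1, the set $\cS^\circ$ is Borel.
\end{props}

\begin{proof}
Fix $(s,x,Q)\in\cS$. Let $F_n$ be the set of paths $(H,Y)$ such that $H_t=(t\wedge\zeta-s)^+$ for some $\zeta\in[s,T]$ and $|Y_t|\le n$ on $[s,\zeta)$. This set is closed. Let $\cC_n$ consist of the laws in $\cC(s,x,Q)$ carried by $\Pi\times F_n$. We first show that $\cC_n$ is compact.

\emph{Step 1: tightness.} The law of $\xi$ is fixed and $H$ ranges over a compact set, so only $Y$ needs attention. Under $\hat Q\in\cC_n$ we have $|Y_-|\le n$ on $(s,\zeta]$, and
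\[
Y_t=x+Y'_t+\sum_{s<r\le t\wedge\zeta}\Delta X_r1_{\{|\Delta L_r|\ge1\}}.
\]
Here $Y'$ is a drift plus a martingale. By Assumption 1, the drift and the predictable quadratic variation have densities bounded by a constant independent of $\hat Q$. The sum is dominated by $\sum_r|\Delta X_r|1_{\{|\Delta L_r|\ge1\}}$, a finite variable whose law is fixed by $Q$. Thus $\sup_t|Y_t|$ is tight over $\cC_n$. For stopping times $\rho\le\rho'\le(\rho+\delta)\wedge T$,
\begin{equation}\label{eq:aldous}
\hat Q\big(|Y_{\rho'}-Y_\rho|>\epsilon\big)\le C_n\delta\epsilon^{-2}+\delta\,\nu(|\eta|\ge1).
\end{equation}
These two properties imply tightness, by Aldous's criterion \cite{Ald78}.

\emph{Step 2: closedness.} Let $\hat Q_k\in\cC_n$ converge to $\hat Q$. The limit has $\xi$-marginal $Q$ and is carried by $\Pi\times F_n$. For deterministic times outside a countable set, \eqref{eq:aldous} passes to the limit. Hence $Y$ has no fixed discontinuity in $(0,T)$ under $\hat Q$, and every evaluation $Y\mapsto Y_t$ is $\hat Q$-a.s.\ continuous. In particular $Y=x$ on $[0,s]$ a.s.

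The functions $\hat K$ and $\hat\psi_\theta$ are continuous in $y$. For their drift and diffusion terms this is clear, and the large-jump term does not involve $y$. For the small-jump terms, both $\phi(z)=|z|^2\wedge|z|$ and $\phi(z)=e^{i\theta\cdot z}-1-i\theta\cdot z$ satisfy
\[
|\phi(z)-\phi(z')|\le C(|z|+|z'|)|z-z'|.
\]
So their continuity follows from the Cauchy--Schwarz inequality and the $L^2(\nu_1)$-continuity of $\gamma$.

Fix $\xi\in\Pi_{s,x}$. Its component $X$ is a bounded path. Therefore $\hat K$ and $\hat\psi_\theta$, evaluated along $(\xi,H,Y)$, are bounded for almost every time, uniformly over $(H,Y)\in F_n$. It follows that $\hat Q(\hat\Pi_{s,(x,x)})=1$.

Next suppose that $(H^k,Y^k)\to(H,Y)$ in $F_n$. For almost every $r$ we have $Y^k_r\to Y_r$, and $e^k_r=e_r$ for large $k$. By dominated convergence, all time integrals in $\hat M^{s,\theta}$ converge. Apart from these integrals, a test variable $\Phi(\hat M^{s,\theta}_t-\hat M^{s,\theta}_r)$ depends continuously on finitely many evaluations of the path. It is therefore continuous in $(H,Y)\in F_n$ at $\hat Q$-almost every point. By \eqref{eq:stable} on $\Pi\times F_n$, the identities \eqref{eq:test} hold under $\hat Q$. Thus $\hat Q\in\cC_n$.

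\emph{Step 3: projection.} The function $D$ is bounded and continuous on $\Pi\times F_n$. Hence
\[
\bigcup_{n,k\ge1}\big\{\hat Q\in\cC_n:\ \E^{\hat Q}D\ge1/k\big\}
\]
is $\sigma$-compact. As $(s,x,Q)$ varies, these sets are the sections of a Borel subset of \eqref{eq:bad}. This subset has the same projection as \eqref{eq:bad}. Indeed, a shadow with $\E D>0$ keeps this property when it is stopped at $\inf\{t\ge s:|Y_t|>n\}$, for $n$ large. By the Arsenin--Kunugui theorem, $\cS\setminus\cS^\circ$ is Borel.
\end{proof}

\section{The Proof of DPP}

\begin{proof}[Proof of Theorems \ref{thm:all}, \ref{thm:wp} and \ref{thm:sharp}(a)]
Let $(\cP,v)$ denote $(\cS,V)$ for Theorem \ref{thm:all}, and $(\cS^\circ,V^\circ)$ in the other two cases. In this proof, a \emph{pair} is an admissible pair whose law lies in $\cP(s,x)$. By Lemma \ref{lem:paste} and Proposition \ref{prop:stable}, conditioning and concatenation preserve the class $\cP$.

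\emph{Step 1: selection.} By Lemma \ref{lem:strong}, the set
\[
\{(t,y,c,Q):\ c\in\R,\ Q\in\cP(t,y),\ J(t,Q)>c\}
\]
has projection $\{(t,y,c):v(t,y)>c\}$. In Theorem \ref{thm:all} this set is Borel, and by Proposition \ref{prop:borel} the same holds in Theorem \ref{thm:wp}. Hence $v$ is upper semianalytic. The Jankov--von Neumann theorem gives a universally measurable map $\lambda^*$ with
\begin{equation}\label{eq:select}
\lambda^*(t,y,c)\in\cP(t,y),\quad J(t,\lambda^*(t,y,c))>c\qquad\text{whenever }v(t,y)>c.
\end{equation}

In Theorem \ref{thm:sharp}(a) the set is coanalytic, so each $\{v>c\}$ is $\Sig$. Kond\^o's theorem gives a map satisfying \eqref{eq:select} under which preimages of Borel sets are $\Sig$. Every atomless Borel probability on a Polish space is Borel isomorphic to Lebesgue measure on $[0,1]$, and Borel isomorphisms preserve the class $\Sig$. The hypothesis therefore makes $v$ and $\lambda^*$ universally measurable in this case too.

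\emph{Step 2: assertion (i).} Take a pair and $\rho\le\tau$ in $\cT_{[s,T]}$. Write $f_r=f(r,X_r,u_r)$, and let $\kappa$ be as in Lemma \ref{lem:paste}. Since $\kappa\in\cP(\tau,X_\tau)$,
\begin{equation}\label{eq:easy}
-\E(\Lambda_s|\cF^s_\tau)\le\E(R_\tau|\cF^s_\tau)=J(\tau,\kappa)\le v(\tau,X_\tau).
\end{equation}
Thus the variable in the middle of \eqref{eq:cond} has an integrable negative part, and the first inequality of \eqref{eq:cond} follows.

For the second, fix $k\ge1$ and put
\[
c_k=v(\tau,X_\tau)\wedge k-\frac1k,\qquad\lambda=\lambda^*(\tau,X_\tau,c_k),\qquad B_n=\{\E^\lambda\Lambda_\tau\le n\}.
\]
The events $B_n$ increase to an event of probability one. Concatenate at $\tau$ with the random law that equals $\lambda$ on $B_n$ and $\kappa$ off $B_n$. The loss condition of Lemma \ref{lem:paste}(2) holds, so this gives a new pair, equal to the old one up to $\tau$. Applying \eqref{eq:easy} to the new pair at time $\rho$, we get
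\[
v(\rho,X_\rho)\ge\E\Big(\int_\rho^\tau f_r\,dr+c_k1_{B_n}+J(\tau,\kappa)1_{B_n^c}\,\Big|\,\cF^s_\rho\Big).
\]
The integrand is bounded below by the integrable variable $-\Lambda_s-\E(\Lambda_s|\cF^s_\tau)-1$. Fatou's lemma, first as $n\to\infty$ and then as $k\to\infty$, proves \eqref{eq:cond}. Taking $\rho=s$, then expectations and the supremum over pairs, gives \eqref{eq:dpp}. If there is no pair, both sides of \eqref{eq:dpp} equal $-\infty$.

\emph{Step 3: a maximal inequality.} It remains to prove (ii) in Theorems \ref{thm:all} and \ref{thm:wp}. So $v$ is upper semianalytic and $f,h$ are bounded above. For any pair, $R_s$ is integrable. Let $j_t$ be the c\`adl\`ag version of $\E(R_s|\cF^s_t)-\int_s^tf_r\,dr$, and define the \emph{regret}
\[
g_t=v(t,X_t)-j_t.
\]
By (i), $g_\tau\ge0$ and $\E g_\tau\le\E g_\rho$ for stopping times $\rho\le\tau$. Given $\rho$ and $c>0$, set $\tau^*=\inf\{t\in[\rho,T):g_t>c\}\wedge T$. We claim that $\tau^*$ is a stopping time and that
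\begin{equation}\label{eq:max}
c\,\PP(\tau^*<T)\le\E g_\rho.
\end{equation}

The set $G=\{(t,y,z):t<T,\ v(t,y)>z+c\}$ is analytic. The event $\{\tau^*<t\}$ says that $(r,X_r,j_r)\in G$ for some $r\in[\rho,t)$. It is the preimage of an analytic set under $(\rho\wedge t,X_{\cdot\wedge t},j_{\cdot\wedge t})$, so it belongs to $\cF^s_t$. Hence $\tau^*$ is a stopping time.

On $\{\tau^*<T\}$ the Jankov--von Neumann theorem gives a random time $\vartheta\ge\rho$ with $(\vartheta,X_\vartheta,j_\vartheta)\in G$. As $G$ is universally measurable, this triple lies a.s.\ in some Borel set $G_0\subset G$. The optional set $\{(t,\omega):t\ge\rho,\ (t,X_t,j_t)\in G_0\}$ thus has a projection of probability $\PP(\tau^*<T)$. For each $\delta>0$, the optional section theorem \cite[IV.84]{DM78} provides a stopping time $\tau'\in[\rho,T]$ with $g_{\tau'}>c$ on $\{\tau'<T\}$ and $\PP(\tau'<T)\ge\PP(\tau^*<T)-\delta$. Since $c\,\PP(\tau'<T)\le\E g_{\tau'}\le\E g_\rho$, we obtain \eqref{eq:max}.

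\emph{Step 4: assertion (ii).} Put $\delta_k=2^{-k-1}\epsilon$ and $\tau_0=s$, and let $\Xi^{(0)}$ be any pair. For $k\ge1$, obtain $\Xi^{(k)}$ from $\Xi^{(k-1)}$ by concatenating at $\tau_{k-1}$ with
\[
\lambda^*(t,y,v(t,y)-\delta_k),\qquad(t,y)=\big(\tau_{k-1},X^{(k-1)}_{\tau_{k-1}}\big).
\]
Since $f,h$ are bounded above, the expected loss under this law is at most $C-v(t,y)$ for a constant $C$. This bound is integrable by \eqref{eq:easy}, so $\Xi^{(k)}$ is a pair. Its regret at $\tau_{k-1}$ is at most $\delta_k$. Define
\[
\tau_k=\inf\{t\in[\tau_{k-1},T):g^{(k)}_t>\epsilon/2\}\wedge T.
\]
By \eqref{eq:max}, $\PP(\tau_k<T)\le2^{-k}$. Almost surely, then, $\tau_k=T$ for all large $k$.

For $n\ge k$ we have $\Xi^{(n)}=\Xi^{(k)}$ on $[0,\tau_k]$. The sequence is therefore a.s.\ eventually constant, and its limit $\Xi$ is a strong solution. If $\cP=\cS^\circ$, the limit is well posed, because a local solution for its control, stopped at $\tau_k$, is a local solution for $u^{(k)}$.

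By construction and \eqref{eq:easy},
\[
\E(R^{(n+1)}_s|\cF^s_{\tau_n})\ge\E(R^{(n)}_s|\cF^s_{\tau_n})-\delta_{n+1}.
\]
Condition on $\cF^s_{\tau_k}$ and sum over $n\ge k$. The rewards are bounded above, so the reverse Fatou lemma gives
\begin{equation}\label{eq:limit}
\E(R_s|\cF^s_{\tau_k})\ge\E(R^{(k)}_s|\cF^s_{\tau_k})-\epsilon/2.
\end{equation}
In particular $\E\Lambda_s<\infty$, and $\Xi$ is a pair.

Let $\rho\in\cT_{[s,T]}$. Every $\cF^s_\rho$-measurable subset of $\{\tau_{k-1}\le\rho<\tau_k\}$ belongs to $\cF^s_{\tau_k}$. On this event, \eqref{eq:limit} and the definition of $\tau_k$ yield
\[
\E(R_\rho|\cF^s_\rho)\ge j^{(k)}_\rho-\epsilon/2\ge v(\rho,X_\rho)-\epsilon.
\]
These events cover $\{\rho<T\}$ up to a null set, and the regret at time $T$ is zero. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b) and (c)]
Let $S_1,S_2\subset\R$ be $\Sig$ sets. Write them as the projections of coanalytic sets $E_1\subset\R\times[1,2]$ and $E_2\subset\R\times[3,4]$. The set
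\[
E=(\R\times\{0\})\cup E_1\cup E_2
\]
is coanalytic, so $\R^2\setminus E$ is the projection of a Borel set $B\subset\R^2\times(0,1]$. Consider the elementary problem with $h(x)=(x_2\vee0)\wedge1$ and
\begin{gather*}
dX^1_t=1_{[0,1]}(t)\,dW_t,\qquad dX^2_t=1_{(1,2]}(t)\,u_t\,dt,\\
dX^3_t=1_{(2,3]}(t)\,\frac{X^3_t}{t-2}\,1_B\Big(X^1_t,X^2_t,\frac{X^3_t}{t-2}\Big)\,dt.
\end{gather*}
The last drift takes values in $[0,1]$.

Start from $(w,0,0)$ at time $s\in\{0,1\}$ with any control $u$. On $[2,3]$ the first two coordinates of a solution equal
\[
p=\Big(w+W_1-W_s,\ \int_1^2u_t\,dt\Big).
\]
There is always a strong solution with $X^3=0$. If $p\in E$ a.s., the third drift vanishes along every local solution, so this solution is well posed.

Suppose instead that $\PP(p\notin E)>0$. By the Jankov--von Neumann theorem, choose a universally measurable function $z$ with $(p,z(p))\in B$ for $p\notin E$, and $z(p)=0$ for $p\in E$. Then $X^3_t=z(p)(t-2)^+$ defines a second strong solution. Thus $u$ has a well-posed solution if and only if $p\in E$ a.s., and its expected reward is then $\PP(p\in E_1\cup E_2)$.

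For $s=1$ the first coordinate of $p$ is $w$. Using constant controls, we find
\[
V^\circ(1,(w,0,0))=1_{S_1\cup S_2}(w).
\]
The choice $S_1=S$, $S_2=\emptyset$ proves (b).

For (c), take $S_1=S$ and $S_2=\R\setminus S$, and start from the origin at time $0$. The control $u=0$ is well posed, and every solution has $X_1=(W_1,0,0)$. Hence $\cA^\circ(0,0)\ne\emptyset$ and $V^\circ(1,X_1)=1$.

Let $\mu_*$ be the inner measure of the standard Gaussian law. For a given control, $E_i$ contains a $\sigma$-compact set of the same probability under the law of $p$. Its projection is a $\sigma$-compact subset of $S_i$, so $\PP(p\in E_i)\le\mu_*(S_i)$. Since $S$ is not Lebesgue measurable,
\[
V^\circ(0,0)\le\mu_*(S)+\mu_*(\R\setminus S)<1.\qedhere
\]
\end{proof}

\end{document}
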